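# Optimising ESR up to a Constant by Switching Within the Convex Coverage Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective reinforcement learning, the convex coverage set (CCS) can be learnt from linear scalarisations alone. It suffices under the Scalarised Expected Return criterion, but it is regarded as inadequate under the Expected Scalarised Return (ESR). Indeed, Chouaki, Beynier, Maudet and Viappiani showed that the best policy switching between its members can be arbitrarily far from the ESR optimum. We prove that, in the absence of irreversible choices and ties, this loss does not grow with the horizon. For every finite weakly communicating task with generic rewards, there is a constant $C$ such that switching comes within $CL$ of the ESR optimum, for every discount factor $\gamma$, every complete portfolio and every monotone $L$-Lipschitz utility. By comparison, returns are of order $(1-\gamma)^{-1}$ and their fluctuations are of order $(1-\gamma)^{-1/2}$. The result follows from a pathwise one: any policy can be coupled with a switching policy that keeps up with it, in all objectives and at all times, up to a single deficit with exponential tails. For portfolios that can travel between states in $D$ steps and tolerate reward perturbations of size $\delta$, we show that the worst undiscounted loss is $\Theta(LD/\delta)$ when the number of objectives is fixed. Both hypotheses of the main theorem are needed: the worst rate is $(1-\gamma)^{-1/2}$ with ties, and $(1-\gamma)^{-1}$ with irreversible choices.

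## 1 Introduction

An agent that serves several objectives is often trained before anyone has decided how they should be traded off. Multi-objective reinforcement learning (MORL) handles this by learning a portfolio of policies and consulting the user's utility function only at deployment [Roijers *et al.*, 2013]. The easiest portfolio to learn is the *convex coverage set* (CCS), which holds an optimal policy for each weighted sum of the objectives.

Whether the CCS is enough depends on the criterion. If the utility is applied to the expected return, randomising over the CCS is optimal [Vamplew *et al.*, 2009]. If it is applied to the realised return, as in the *Expected Scalarised Return* (ESR), the whole return distribution matters. An action that is suboptimal for every weighted sum may then be the right one, because it is safer, riskier or better balanced. This has motivated distributional solution sets and algorithms that plan afresh for each utility.

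[Chouaki *et al.*] asked whether the CCS can be re-used nonetheless, by switching between its members during execution. They proved that switching can greatly improve on every single member. They also proved that the best switching policy can miss the ESR optimum by any prescribed amount (their Propositions 13 and 14). Those statements allow the task to depend on the amount. They leave open how much is lost in a given task, in the worst case over the utilities that may be revealed and as the horizon grows.

We answer this question. Write $H=1/(1-\gamma)$ for the effective horizon. A concentration argument bounds the loss by $O(\sqrt H)$ in weakly communicating tasks. One might expect this to be the truth, since an ESR-optimal policy shapes fluctuations of that size and the CCS is selected on means alone. It turns out that switching recovers these effects too. Our contributions are as follows:

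- We show that any policy is dominated along its whole trajectory by a switching policy, up to a deficit with exponential tails, provided the portfolio has a positive *margin* (Theorem 8).
- We deduce that, for generic rewards, the ESR loss of every complete portfolio is bounded independently of the horizon and the discount factor. No concavity or smoothness is required of the utility (Theorem 12).
- For undiscounted returns and portfolios that can travel between states, we determine the exact dependence of the loss on the margin and the travel time (Theorem 13 and Proposition 14).
- We show that the worst rate becomes $\sqrt H$ without genericity, and $H$ without weak communication (Propositions 15 and 16).

## 2 Background and Related Work

We first fix the model and the criteria, then place our results among earlier ones.

### 2.1 Multi-Objective Markov Decision Processes

A *multi-objective Markov decision process* (MO-MDP) has a finite state set $\mathcal S$, finite non-empty action sets $\mathcal A(s)$, a transition kernel $P$, an initial distribution $\mu$ and rewards $\mathbf r(s,a)\in[0,1]^m$. We write $P_{sa}h=\sum_{s'}P(s'\mid s,a)h(s')$ and $\operatorname{sp}(h)=\max h-\min h$. The norm $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $\Delta^{m-1}$ is the simplex of weight vectors. Vector inequalities are componentwise.

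A *policy* may be randomised and history-dependent. It may also keep a private random memory, which creates no new trajectory laws. With $\mathbf r_t=\mathbf r(s_t,a_t)$, the cumulative reward and the return are

$$\mathbf G_t=\sum_{k<t}\mathbf r_k,\qquad \mathbf G_{\gamma,T}=\sum_{t<T}\gamma^t\mathbf r_t .$$

Here $\gamma\in[0,1]$, and $T=\infty$ is allowed when $\gamma<1$.

For a scalar reward $\rho$ and $\beta\in[0,1]$, the *optimality equation* in the unknowns $g\in\mathbb R$ and $h\in\mathbb R^{\mathcal S}$ is

$$g+h(s)=\max_{a\in\mathcal A(s)}\{\rho(s,a)+\beta P_{sa}h\}\qquad(s\in\mathcal S).\tag{1}$$

For $\beta=1$ this is the average-reward equation. For $\beta<1$ it says that $h+g/(1-\beta)$ is the optimal $\beta$-discounted value. In that case a deterministic stationary policy is optimal from every state exactly when all its actions attain the maximum [Puterman, 1994].

### 2.2 Policy Portfolios

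**Definition (Complete portfolio).** *A portfolio $\Pi$ is a non-empty set of deterministic stationary policies. It is* complete at discount $\gamma<1$ *if, for each $\mathbf w\in\Delta^{m-1}$, some member is optimal from every state for the reward $\mathbf w^\top\mathbf r$.*

When $\mu$ has full support, this is Assumption 3 of [Chouaki *et al.*]. With completeness defined as above, our upper bounds hold for every $\mu$.

### 2.3 Optimisation Criteria

Given a utility $u:\mathbb R^m\to\mathbb R$, the *Scalarised Expected Return* (SER) of a policy $\pi$ is $u(\mathbb E[\mathbf G^\pi_{\gamma,T}])$. Its *Expected Scalarised Return* (ESR) is $\mathbb E[u(\mathbf G^\pi_{\gamma,T})]$. We study the second criterion.

### 2.4 Related Work

**Solution sets.** The sufficiency of mixtures under SER goes back to [Vamplew *et al.*, 2009]; see [Luo and Pappas, 2026] for average costs. For ESR, [Hayes *et al.*, 2022] and [Röpke *et al.*, 2023] introduced solution sets based on distributional dominance, because the Pareto front can omit the optimal policy. [Mertens *et al.*, 2026] point out that traditional successor features cannot express ESR. [Peng *et al.*, 2025] approximate the ESR optimum for a given utility by dynamic programming over accumulated rewards and all actions. The closest work is [Chouaki *et al.*], whose switching model we adopt. Their ESR guarantee is relative to the best portfolio member, whereas ours is relative to the best of all policies.

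**Long-horizon approximations.** Steering methods [Mannor and Shimkin, 2004], regret bounds for concave objectives [Cheung, 2019] and finite-trial bounds [Mutti *et al.*, 2022] compare realised averages with expectations. For Lipschitz utilities, such comparisons cannot go below the square-root scale of the fluctuations. For repeated scalar lotteries, [Chen *et al.*, 2024] show that extreme mean–variance pairs suffice in a central-limit regime. To our knowledge, no horizon-independent ESR guarantee for the CCS was known.

**Techniques.** Our coupling chooses its weights as in approachability [Blackwell, 1956], with an exponential potential [Cesa-Bianchi and Lugosi, 2006]. It lets two trajectories meet at different clock times, as in shift-coupling [Aldous and Thorisson, 1993]. Lemma 6(a) is a standard span bound [Bartlett and Tewari, 2009; Jaksch *et al.*, 2010]. Theorem 13 uses the idea of averaging translates of a Bellman supersolution [Krylov, 2000]. Its exponential kernel is suggested by the fact that background noise can turn an advantage in mean into stochastic dominance [Pomatto *et al.*, 2020; Mu *et al.*, 2024].

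## 3 Switching Policies

A portfolio offers the actions $\mathcal A_\Pi(s)=\{\pi(s):\pi\in\Pi\}$ in state $s$. We call these the *portfolio actions*.

**Definition 1 (Switching policy and ESR gap).** *A* switching policy *is a policy that takes only portfolio actions. The* ESR gap *of $\Pi$ is*

$$\operatorname{gap}_{\gamma,T}(\Pi,u)=\sup_{\pi}\mathbb E[u(\mathbf G^\pi_{\gamma,T})]-\sup_{\sigma\text{ switching}}\mathbb E[u(\mathbf G^\sigma_{\gamma,T})].$$

**Definition 2 (Optimal switching rule).** *Let $W_t(s,\mathbf x)$ be the best expected final utility of a switching policy that is in state $s$ at time $t$ with accumulated return $\mathbf x$. The* optimal switching rule *selects a member that attains the maximum in*

$$W_t(s,\mathbf x)=\max_{\pi\in\Pi}\sum_{s'}P(s'\mid s,\pi(s))\,W_{t+1}\big(s',\mathbf x+\gamma^t\mathbf r(s,\pi(s))\big).$$

Two assumptions are in force unless we say otherwise.

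**Assumption 3 (Weak communication).** *There are a non-empty set $\mathcal S_0\subseteq\mathcal S$ and an integer $D\ge1$ such that, from every initial state:*

*(i) each state of $\mathcal S_0$ is reached in expected time at most $D$ by some policy;*

*(ii) the set $\mathcal S_0$ is reached in expected time at most $D$ by every policy.*

**Assumption 4.** *The utility $u$ is non-decreasing in each coordinate and $L$-Lipschitz for $\|\cdot\|$.*

Assumption 3 holds for some $D$ in every weakly communicating MDP. In a communicating MDP, take $\mathcal S_0=\mathcal S$ and let $D$ bound the diameter. In a task that restarts from a fixed state after at most $D$ steps, let $\mathcal S_0$ consist of that state.

By backward induction, the rule of Definition 2 attains the second supremum in Definition 1. This extends to $T=\infty$ because $|W_t(s,\mathbf x)-u(\mathbf x)|\le L\gamma^t/(1-\gamma)$. The rule is a deterministic function of time, state and accumulated return. It is therefore an intra-episode switching policy in the sense of [Chouaki *et al.*], and every bound on the gap applies to it.

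## 4 Intra-Episode Switching Optimises ESR up to a Constant

We first treat portfolios that remain complete under small perturbations of the reward. We then show that complete portfolios have this property for almost all rewards.

### 4.1 Pathwise Dominance by a Switching Policy

**Definition 5 (Margin).** *Let $\delta\in(0,1]$. A portfolio has* margin $\delta$ *if the following holds for every $\mathbf w\in\Delta^{m-1}$ and every scalar reward $\rho$ with $\|\rho-\mathbf w^\top\mathbf r\|\le\delta$. In every solution of (1) with $\beta=1$, the maximum is attained by a portfolio action at each state.*

The margin involves only expected scalar rewards. It depends on $\Pi$ only through the sets $\mathcal A_\Pi(s)$, and enlarging these sets preserves it.

**Lemma 6 (Nearby scalar problems).**

*(a) Every solution of (1), for any $\beta\in[0,1]$, satisfies $|h(s)-\max_{\mathcal S_0}h|\le D\operatorname{sp}(\rho)$ for all $s$.*

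*(b) Let $\Pi$ have margin $\delta$. Suppose that $\|\rho-\mathbf w^\top\mathbf r\|\le\delta/4$ for some $\mathbf w\in\Delta^{m-1}$, and that $0<1-\beta\le\delta/(6D)$. Then the optimal $\beta$-discounted value $V$ of $\rho$ satisfies $\operatorname{sp}(V)\le3D$ and*

$$\rho(s,a)+\beta P_{sa}V\le V(s)-\delta/2\qquad\text{for all }a\notin\mathcal A_\Pi(s).$$

See Appendix A.1 for the proof.

**Remark.** *A margin can be obtained by training. Suppose that $0<1-\gamma\le\delta/(3D)$, and that for every reward within $2\delta$ of a weighted sum, $\Pi$ contains a policy that is optimal from all states at discount $\gamma$. Then $\Pi$ has margin $\delta$. Indeed, a solution $(g,h)$ in Definition 5 can be normalised so that $\|h\|\le3D$. It then solves (1), with the same maximisers, for $\beta=\gamma$ and the reward $\rho+(1-\gamma)Ph$.*

A switching policy can copy another policy as long as the latter takes portfolio actions. The next lemma deals with the moment when copying becomes impossible. Put

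$$\alpha=\frac{\delta}{8D},\qquad \eta=\frac{\delta\alpha^2}{160}=\frac{\delta^3}{10240\,D^2}.$$

A *geometric run* of a policy is its trajectory stopped after $N\ge1$ steps, where $N$ is independent of the trajectory and $\Pr(N>t)=(1-\alpha)^t$.

**Lemma 7 (Repair).** *Let $\Pi$ have margin $\delta$ and let $\mathbf w\in\Delta^{m-1}$. Let $s,\tilde s$ be states and let $\tilde\pi$ be a policy started at $\tilde s$. Suppose that $s\ne\tilde s$, or that the first action of $\tilde\pi$ lies outside $\mathcal A_\Pi(\tilde s)$. Then a geometric run of some switching policy from $s$ can be coupled with a geometric run of $\tilde\pi$ so that*

$$\mathbb E\big[\mathbf w^\top(\mathbf R-\tilde{\mathbf R})\big]+4D\,\mathbb 1\{s\ne\tilde s\}-4D\Pr(z\ne\tilde z)\ \ge\ \delta/2 .\tag{2}$$

*Here $\mathbf R,\tilde{\mathbf R}$ are the undiscounted total rewards of the two runs, and $z,\tilde z$ are their final states.*

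Thus the switching policy gains in any chosen direction, even after a charge of $4D$ for ending in the wrong state. The charge is refunded at the next repair. The two lengths have the same law but need not be equal, so periodic dynamics cause no difficulty. Appendix A.2 contains the proof.

**Theorem 8 (Pathwise dominance).** *Let $\Pi$ have margin $\delta$. For every policy $\pi$ there are a switching policy $\sigma$, a coupling of their infinite trajectories and a random variable $Z\ge0$ such that*

$$\mathbf G^\sigma_t\ \ge\ \mathbf G^\pi_t-Z\mathbf 1\quad\text{for all }t\ge0,\qquad\text{and}\qquad\mathbb E[e^{\eta Z}]\le\frac{16m}{\eta\delta}.$$

Copying reproduces the fluctuations of $\pi$ exactly. The two cumulative rewards move apart only during repairs, and each repair has a positive drift towards the objectives that lag. Hence the noise of the repairs never builds up, however many are needed. The theorem is proved in Appendix A.3.

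**Corollary 9 (Horizon-independent gap).** *If $\Pi$ has margin $\delta$, then for all $\gamma$, $T$ and $u$,*

$$\operatorname{gap}_{\gamma,T}(\Pi,u)\le\frac L\eta\log\frac{16m}{\eta\delta}=O\!\left(\frac{LD^2}{\delta^3}\log\frac{2mD}{\delta}\right).$$

*Moreover, for every upward-closed Borel set $B\subseteq\mathbb R^m$ and every $y\ge0$, the policies of Theorem 8 satisfy*

$$\Pr(\mathbf G^\sigma_{\gamma,T}+y\mathbf 1\in B)\ \ge\ \Pr(\mathbf G^\pi_{\gamma,T}\in B)-\frac{16m}{\eta\delta}e^{-\eta y}.$$

The second statement covers threshold objectives, which are not Lipschitz. Both are derived in Appendix A.4.

### 4.2 Complete Portfolios

A complete portfolio may break ties arbitrarily, and tied actions can carry different risks. We exclude such coincidences as follows. For a set $E$ of state–action pairs, let

$$\mathcal C_E=\Big\{d\in\mathbb R^E:\ \sum_{E}d(s,a)=0,\ \ \sum_E d(s,a)\big(h(s)-P_{sa}h\big)=0\ \text{ for all }h\in\mathbb R^{\mathcal S}\Big\}.$$

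**Definition 10 (Generic rewards).** *The reward $\mathbf r$ is* generic *if, for every $E$ and every non-empty $J\subseteq\{1,\dots,m\}$, the linear map*

$$\mathcal C_E\to\mathbb R^J,\qquad d\mapsto\Big(\sum_E d(s,a)\,r_j(s,a)\Big)_{j\in J}$$

*is injective or surjective.*

**Lemma 11 (Completeness gives a margin).** *For any fixed kernel $P$, the generic rewards form a relatively open set of full Lebesgue measure. If $\mathbf r$ is generic, there are $\delta>0$ and $\gamma_0<1$ such that every portfolio that is complete at some discount $\gamma\in[\gamma_0,1)$ has margin $\delta$.*

No genericity is asked of the kernel, so deterministic and sparse dynamics are included. The argument is in Appendix A.5. We can now state the main result.

**Theorem 12 (The CCS is ESR-optimal up to a constant).** *Consider a finite MO-MDP that satisfies Assumption 3 and has generic rewards. There is a constant $C$, depending only on $P$ and $\mathbf r$, such that*

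$$\operatorname{gap}_{\gamma,T}(\Pi,u)\le CL$$

*for every $\gamma\in[0,1)$, every portfolio $\Pi$ that is complete at discount $\gamma$, every $T\le\infty$ and every non-decreasing $L$-Lipschitz utility $u$.*

The utility may be chosen after the portfolio and the horizon. For a Lipschitz utility of the normalised return $(1-\gamma)\mathbf G_{\gamma,\infty}$, the loss is $O(1-\gamma)$. Appendix A.6 completes the proof.

## 5 The Size of the ESR Gap

We now sharpen the constant and examine the hypotheses of Theorem 12.

### 5.1 Dependence on the Margin

**Theorem 13 (Sharp bound).** *Let $\Pi$ have margin $\delta$, and suppose that the policies in Assumption 3(i) can be chosen to be switching policies. Then, for every finite $T$,*

$$\operatorname{gap}_{1,T}(\Pi,u)\le400\,(m+2)\,\frac{LD}{\delta}.$$

The extra hypothesis is automatic in tasks that restart. In any other task it can be met by adding one shortest-path policy for each state of $\mathcal S_0$.

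For $N$ repetitions of a fixed-length episode, the theorem bounds the loss in expected utility of the mean return by $O(1/N)$. [Chouaki *et al.*] obtain this rate under SER (their Theorem 8), and here it holds for the realised return. The proof, in Appendix A.7, does not use Theorem 8.

**Proposition 14 (Matching lower bound).** *Let $m\ge1$, $D\ge1$ and $0<\delta\le1/84$. Some MO-MDP and portfolio satisfy the hypotheses of Theorem 13 and have $\operatorname{gap}_{1,T}(\Pi,u)\ge D/(2400\,\delta)$ for every large $T$ and some non-decreasing $1$-Lipschitz $u$. The portfolio is complete at every discount.*

The worst gap is therefore $\Theta(LD/\delta)$ for fixed $m$. The example is built in Appendix A.8.

### 5.2 Ties and Irreversible Choices

Recall that $H=1/(1-\gamma)$.

**Proposition 15 (Ties).** *For every MO-MDP that satisfies Assumption 3, there is a constant $C$ such that $\operatorname{gap}_{\gamma,\infty}(\Pi,u)\le CL\sqrt H$ whenever $\Pi$ is complete at discount $\gamma$. In a three-state communicating MO-MDP, for every $\gamma$, some complete portfolio and some non-decreasing $1$-Lipschitz utility have gap at least $\gamma\sqrt H/14$.*

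The upper bound is the routine concentration argument mentioned in the introduction. Both parts are proved in Appendix A.9.

**Proposition 16 (Irreversible choices).** *There are a four-state kernel violating Assumption 3 and a non-empty open set of two-objective rewards with the following property. For every $\gamma\in[1/2,1)$, some complete portfolio has $\operatorname{gap}_{\gamma,\infty}(\Pi,\min)\ge H/10$.*

Since the gap never exceeds $LH$, this is the worst possible rate. Appendix A.10 gives the example. It also shows why completeness must refer to all states.

## 6 Conclusion and Future Work

The worst ESR loss of a complete portfolio is of order $H$ in general, of order $\sqrt H$ under weak communication, and bounded when the rewards are also generic. In the last case, linear scalarisation already finds every action needed to serve any monotone Lipschitz utility, up to a constant.

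Three questions remain. First, our bounds concern the optimal switching rule, which requires planning with the transition probabilities of the portfolio actions. We claim nothing about the one-step rule of [Chouaki *et al.*], and cheaper rules with a constant gap would be useful. Second, we do not know whether the order $D/\delta$ holds in the full generality of Corollary 9, or what the optimal dependence on $m$ is. Third, one may ask how few policies must be added to the CCS when some choices are irreversible.

## A Proofs

### A.1 Proof of Lemma 6

(a) Adding a constant to $\rho$ or to $h$ changes only $g$. We may therefore assume that $\min\rho=0$ and that $h(z)=\max_{\mathcal S_0}h=0$ for some $z\in\mathcal S_0$.

At a maximiser of $h$, equation (1) gives $g\le\operatorname{sp}(\rho)-(1-\beta)\max h\le\operatorname{sp}(\rho)$. At a minimiser it gives $g\ge-(1-\beta)\min h\ge0$. Hence $\|\rho-g\|\le\operatorname{sp}(\rho)$.

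For any policy started at $s$ and any integrable stopping time $\tau$, iterating (1) gives

$$h(s)\ge\mathbb E\Big[\sum_{t<\tau}\beta^t\big(\rho(s_t,a_t)-g\big)+\beta^\tau h(s_\tau)\Big].$$

Equality holds if the policy takes maximising actions. Travelling to $z$ gives $h(s)\ge-D\operatorname{sp}(\rho)$. Taking maximising actions until $\mathcal S_0$ is reached gives $h(s)\le D\operatorname{sp}(\rho)$.

(b) We have $\operatorname{sp}(\rho)\le3/2$. By (a), the function $h=V-\max_{\mathcal S_0}V$ satisfies $\|h\|\le3D/2$, so $\operatorname{sp}(V)\le3D$. For a suitable $g$, the pair $(g,h)$ solves the undiscounted equation for the reward

$$\rho'(s,a)=\rho(s,a)-(1-\beta)P_{sa}h,$$

and $\|\rho'-\mathbf w^\top\mathbf r\|\le\delta/2$.

Suppose that $a\notin\mathcal A_\Pi(s)$ and that $x=V(s)-\rho(s,a)-\beta P_{sa}V$ is less than $\delta/2$. Raise $\rho'(s,a)$ by $x\ge0$, and lower $\rho'(s,b)$ by $\delta/2$ for every $b\ne a$. The new reward is within $\delta$ of $\mathbf w^\top\mathbf r$. The pair $(g,h)$ still solves its equation, and $a$ is the only maximiser at $s$. This contradicts the margin. ∎

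### A.2 Proof of Lemma 7

Let $\beta=1-\alpha$. For $f\in[-2D,2D]^{\mathcal S}$ and a policy $\varphi$ started at $s$, let $J_f(\varphi,s)=\mathbb E[\mathbf w^\top\mathbf R+f(z)]$ over a geometric run. Since $\Pr(N>t)=\beta^t$ and $\Pr(N=t+1)=\alpha\beta^t$,

$$J_f(\varphi,s)=\mathbb E\sum_{t\ge0}\beta^t\rho_f(s_t,a_t),\qquad\rho_f(s,a)=\mathbf w^\top\mathbf r(s,a)+\alpha P_{sa}f .$$

We have $\|\rho_f-\mathbf w^\top\mathbf r\|\le2D\alpha=\delta/4$, so Lemma 6(b) applies to the optimal value $V_f$.

Let $\mathcal D$ be the finite set of deterministic stationary policies that take only portfolio actions. By Lemma 6(b), $V_f(s)=\max_{\varphi\in\mathcal D}J_f(\varphi,s)$. There are two cases:

- If $s=\tilde s$, the first action of $\tilde\pi$ is outside the portfolio, so $J_f(\tilde\pi,\tilde s)\le V_f(s)-\delta/2$.
- If $s\ne\tilde s$, then $J_f(\tilde\pi,\tilde s)\le V_f(\tilde s)\le V_f(s)+3D$.

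For a distribution $p$ on $\mathcal D$, define

$$F(p,f)=\sum_\varphi p(\varphi)J_f(\varphi,s)-J_f(\tilde\pi,\tilde s)+4D\,\mathbb 1\{s\ne\tilde s\}.$$

In both cases $\min_f\max_pF(p,f)\ge\delta/2$. The function $F$ is affine in each argument, and both domains are compact and convex. By the minimax theorem, a single $p$ satisfies $F(p,f)\ge\delta/2$ for all $f$. The switching policy draws $\varphi$ from this $p$ and follows it.

Let $\nu$ and $\tilde\nu$ be the laws of $z$ and $\tilde z$. Choose $f=2D$ where $\tilde\nu>\nu$, and $f=-2D$ elsewhere. Then $\mathbb E f(\tilde z)-\mathbb E f(z)=4D\,d_{\rm TV}(\nu,\tilde\nu)$.

Couple $z$ and $\tilde z$ so that $\Pr(z\ne\tilde z)=d_{\rm TV}(\nu,\tilde\nu)$. Then draw each run from its conditional law given its final state. The inequality $F(p,f)\ge\delta/2$ is now (2). ∎

### A.3 Proof of Theorem 8

**Construction.** We build a real trajectory and a shadow trajectory in stages. They start from a common state drawn from $\mu$, and each has its own clock. Shadow quantities carry a tilde. At the start of a stage with clocks $t$ and $\tilde t$, put

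$$\mathbf X=\mathbf G_t-\tilde{\mathbf G}_{\tilde t},\qquad\theta=t-\tilde t,\qquad I=\mathbb 1\{s_t\ne\tilde s_{\tilde t}\}.$$

For $j\le m$ and $i\in\{0,1\}$, define

$$Y_{ji}=X_j-i\theta-4DI,\qquad\Phi=\sum_{j,i}e^{-\eta Y_{ji}},\qquad q_{ji}=e^{-\eta Y_{ji}}/\Phi .$$

If $I=0$, first draw the next shadow action $\tilde a$ from $\pi$, given the shadow history. The stage is then of one of two kinds.

- *Copy.* If $I=0$ and $\tilde a\in\mathcal A_\Pi(s_t)$, both trajectories take $\tilde a$ and move to the same next state, drawn from $P$.
- *Repair.* Otherwise, let $\tilde\pi$ be the continuation of $\pi$ after the shadow history, with first action $\tilde a$ if it was drawn. Append the coupled runs of Lemma 7 for the weights $w_j=q_{j0}+q_{j1}$.

Every stage advances both clocks, so both trajectories are infinite.

**Marginal laws.** A repair can be sampled by generating the shadow run step by step, then drawing the real run from its conditional law. In this order, given everything sampled earlier, each shadow action is drawn from $\pi$ and each shadow transition from $P$. So the shadow has the law of $\pi$.

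In the opposite order, each real transition is drawn from $P$ given everything sampled earlier. Each real action is a portfolio action chosen from that information. So the real trajectory has the law of a switching policy $\sigma$, which keeps the shadow in its private memory.

**Drift.** A copy changes no $Y_{ji}$. Consider a repair with lengths $N$ and $\tilde N$, and condition on everything before it, including $\tilde a$ if it was drawn. The increments are

$$\Delta Y_{ji}=(R_j-iN)-(\tilde R_j-i\tilde N)+4D\big(I-\mathbb 1\{z\ne\tilde z\}\big).$$

Since $\mathbb EN=\mathbb E\tilde N$, inequality (2) gives $\sum_{j,i}q_{ji}\,\mathbb E[\Delta Y_{ji}]\ge\delta/2$.

We also have $|\Delta Y_{ji}|\le B$, where $B=N+\tilde N+4D$. Moreover,

$$\mathbb E e^{\alpha N/2}=\frac{\alpha}{e^{-\alpha/2}-1+\alpha}\le2 .$$

As $4D\alpha\le1/2$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{\alpha B/4}\le2e^{1/8}$. Now $B^2\le(16/(e\alpha))^2e^{\alpha B/8}$ and $\eta\le\alpha/8$, so $\mathbb E[B^2e^{\eta B}]\le80/\alpha^2$.

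Using $e^{-y}\le1-y+\frac12y^2e^{|y|}$, the potential $\Phi'$ after the repair satisfies

$$\frac{\mathbb E\Phi'}{\Phi}=\sum_{j,i}q_{ji}\,\mathbb Ee^{-\eta\Delta Y_{ji}}\le1-\frac{\eta\delta}2+\frac{40\eta^2}{\alpha^2}=1-\frac{\eta\delta}4 .$$

Let $\Phi_k$ be the potential after the $k$-th repair and $N_k$ the real length of that repair. Set both to $0$ if there is no $k$-th repair. Since $\Phi_0=2m$, we obtain $\mathbb E\Phi_k\le2m(1-\eta\delta/4)^k$.

**Comparison at equal times.** Fix a time $\tau$. Suppose that the real step $\tau$ belongs to a stage that starts with clocks $t,\tilde t$, after exactly $k$ repairs. Then $0\le\tau-t\le N_{k+1}$. Since rewards lie in $[0,1]^m$,

$$\mathbf G_\tau\ge\mathbf G_t,\qquad\tilde{\mathbf G}_\tau\le\tilde{\mathbf G}_{\tilde t}+(\tau-\tilde t)_+\mathbf 1 .$$

It follows that

$$\tilde G_{\tau,j}-G_{\tau,j}\le-X_j+\theta_++N_{k+1}\le\max_i(-Y_{ji})+N_{k+1}.$$

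Let $Z=\sup_\tau\max_j(\tilde G_{\tau,j}-G_{\tau,j})$, which is non-negative because $\tau=0$ is included. Then $e^{\eta Z}\le\sum_{k\ge0}\Phi_ke^{\eta N_{k+1}}$. Given the past up to the end of the $k$-th repair, $e^{\eta N_{k+1}}$ has mean at most $2$. Therefore

$$\mathbb Ee^{\eta Z}\le4m\sum_{k\ge0}(1-\eta\delta/4)^k=\frac{16m}{\eta\delta}.\qquad∎$$

### A.4 Proof of Corollary 9

Let $c_t=\gamma^t\mathbb 1\{t<T\}$. Summation by parts gives

$$\mathbf G_{\gamma,T}=\sum_{t\ge1}(c_{t-1}-c_t)\mathbf G_t .$$

The coefficients are non-negative and sum to $1$. Theorem 8 thus yields $\mathbf G^\sigma_{\gamma,T}\ge\mathbf G^\pi_{\gamma,T}-Z\mathbf 1$, and so $u(\mathbf G^\sigma_{\gamma,T})\ge u(\mathbf G^\pi_{\gamma,T})-LZ$. Jensen's inequality for $e^{\eta Z}$ gives the first claim, and Markov's inequality gives the second. ∎

### A.5 Proof of Lemma 11

**Genericity.** Fix $E$ and $J$. As $\mathbf r$ ranges over all real arrays, the map of Definition 10 ranges over all linear maps $\mathcal C_E\to\mathbb R^J$. It therefore fails to have full rank only on the zero set of a non-zero polynomial in $\mathbf r$. There are finitely many pairs $(E,J)$, which proves the first claim.

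Call a pair $(s,a)$ *efficient* if $a$ attains the maximum at $s$ in some solution of (1) with $\beta=1$ and $\rho=\mathbf w^\top\mathbf r$, for some $\mathbf w\in\Delta^{m-1}$.

**Efficient actions have a positive margin.** Suppose not. Then for each $k$ there are weights $\mathbf w_k$, a reward $\rho_k$ within $1/k$ of $\mathbf w_k^\top\mathbf r$, and a solution $(g_k,h_k)$ in which an inefficient pair attains the maximum.

Normalise so that $\max_{\mathcal S_0}h_k=0$. By Lemma 6(a) and equation (1), the sequence $(g_k,h_k)$ is bounded. Pass to a subsequence along which the inefficient pair is constant and $(\mathbf w_k,g_k,h_k)$ converges. The limit shows that this pair is efficient, a contradiction.

**Complete portfolios contain all efficient actions.** Let $(s^*,a^*)$ be efficient, with witness $(\mathbf w,g,h)$. Let $J$ be the support of $\mathbf w$. Define a linear map on $\mathbb R^J\times\mathbb R\times\mathbb R^{\mathcal S}$ by

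$$\Lambda_\gamma(\mathbf w',g',h')(s,a)=g'+h'(s)-\gamma P_{sa}h'-\sum_{j\in J}w'_jr_j(s,a).$$

Then $\Lambda_1(\mathbf w,g,h)\ge0$. Let $E$ be its zero set. Choose a deterministic stationary policy $\varphi$ whose graph lies in $E$ and which has $\varphi(s^*)=a^*$.

We claim that $\Lambda_1$, restricted to the coordinates in $E$, maps onto $\mathbb R^E$. On $E$ we have $\mathbf w^\top\mathbf r(s,a)=g+h(s)-P_{sa}h$. Hence every $d\in\mathcal C_E$ satisfies $\sum_Ed(s,a)\,\mathbf w^\top\mathbf r(s,a)=0$. The map of Definition 10 is therefore not surjective, so by genericity it is injective. A vector of $\mathbb R^E$ orthogonal to the range of $\Lambda_1$ lies in $\mathcal C_E$ and in the kernel of that map. It must be zero, which proves the claim.

Consequently, for $\gamma$ near $1$, the restriction of $\Lambda_\gamma$ to $E$ has a right inverse of uniformly bounded norm. On $E$, we have $\Lambda_\gamma(\mathbf w,g,h)=O(1-\gamma)$. So for any $\varepsilon>0$ there is a triple $(\mathbf w',g',h')$ within $O(\varepsilon+1-\gamma)$ of $(\mathbf w,g,h)$ whose image under $\Lambda_\gamma$ is $0$ on the graph of $\varphi$ and $\varepsilon$ on the rest of $E$.

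Fix a small $\varepsilon$ and let $\gamma$ be close enough to $1$. Then $\mathbf w'$ is positive on $J$, and the image remains positive outside $E$. Rescale the triple so that $\mathbf w'\in\Delta^{m-1}$.

Now $(g',h')$ solves (1) with $\beta=\gamma$ and reward $\mathbf w'^\top\mathbf r$, and $\varphi(s)$ is the only maximiser at each state. Thus $\varphi$ is the only deterministic stationary policy that is optimal for $\mathbf w'$ from every state. It belongs to every portfolio that is complete at discount $\gamma$, so $a^*\in\mathcal A_\Pi(s^*)$.

There are finitely many pairs, so one threshold $\gamma_0$ serves for all of them. Together with the previous step, this proves the lemma. ∎

### A.6 Proof of Theorem 12

Take $\delta$ and $\gamma_0$ from Lemma 11. For $\gamma\ge\gamma_0$, apply Corollary 9. For $\gamma<\gamma_0$, all returns lie in $[0,(1-\gamma_0)^{-1}]^m$, so the gap is at most $L/(1-\gamma_0)$. ∎

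### A.7 Proof of Theorem 13

We may assume that $L=1$ and that $u$ is not constant. We smooth the switching value, then correct it so that it satisfies the Bellman inequality for all actions. In this proof,

$$\kappa=\frac{\delta}{200D},\qquad\beta=e^{-2\kappa},\qquad\text{so that}\qquad\kappa\le1-\beta\le2\kappa .$$

**Step 1: the switching value.** For $n\ge0$, let $W(s,\mathbf x,n)$ be the maximum of $\mathbb E\,u(\mathbf x+\mathbf G_n)$ over switching policies started at $s$. For $n<0$, put $W(s,\mathbf x,n)=u(\mathbf x+n\mathbf 1)$. For all $n\in\mathbb Z$,

$$W(s,\mathbf x,n)\ge P_{sa}W(\cdot,\mathbf x+\mathbf r(s,a),n-1)\quad\text{for }a\in\mathcal A_\Pi(s),\tag{3}$$

$$W(s,\mathbf x,n-1)\le W(s,\mathbf x,n)\le W(s,\mathbf x+\mathbf 1,n-1).\tag{4}$$

The function $W$ is non-decreasing and $1$-Lipschitz in $\mathbf x$, and hence also in $n$. The same holds for $M(\mathbf x,n)=\max_{z\in\mathcal S_0}W(z,\mathbf x,n)$.

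Travel by portfolio actions to a state attaining this maximum, and let $\tau$ be the travel time. Then (3) and (4) give $W(s,\mathbf x,n)\ge\mathbb E\,M(\mathbf x-\tau\mathbf 1,n)$.

Next, follow an optimal switching policy, continued arbitrarily after time $n$, and let $\tau'$ be the time at which it reaches $\mathcal S_0$. Recall that $W$ does not depend on the state when $n\le0$. Stopping at $\min(\tau',n_+)$ therefore gives $W(s,\mathbf x,n)\le\mathbb E\,M(\mathbf x+\tau'\mathbf 1,n)$.

By Markov's inequality on successive blocks of $2D$ steps, each of $\tau$ and $\tau'$ exceeds $2Dk$ with probability at most $2^{-k}$. (For $\tau$, restart the travelling policy after each block.) Hence

$$|W(s,\mathbf x,n)-M(\mathbf x,n)|\le\sum_{k\ge1}2^{-k}\big[M(\mathbf x+2Dk\mathbf 1,n)-M(\mathbf x-2Dk\mathbf 1,n)\big].\tag{5}$$

**Step 2: smoothing.** Let $\boldsymbol\xi\in\mathbb R^m$ have density proportional to $e^{-\kappa\|\boldsymbol\xi\|}$. Let $\zeta\in\mathbb Z$ be independent of it, with probabilities proportional to $e^{-\kappa|\zeta|}$. Write $\overline F(\mathbf x,n)=\mathbb E\,F(\mathbf x+\boldsymbol\xi,n+\zeta)$. Since $\mathbb E\|\boldsymbol\xi\|=m/\kappa$ and $\mathbb E|\zeta|\le1/\kappa$,

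$$|\overline W-W|\le(m+1)/\kappa.\tag{6}$$

Comparing translates of the kernel shows that every $F\ge0$ satisfies

$$\overline F(\mathbf x',n')\le e^{\kappa(\|\mathbf x'-\mathbf x\|+|n'-n|)}\,\overline F(\mathbf x,n).\tag{7}$$

The partial derivatives $\partial_jM$ in $\mathbf x$ exist almost everywhere and are non-negative. So (7) applies to $\partial_j\overline M=\overline{\partial_jM}$.

Fix $(\mathbf x,n)$ and set

$$\lambda=\sum_j\partial_j\overline M(\mathbf x,n),\qquad\mathbf w=\frac{\nabla\overline M(\mathbf x,n)}\lambda,\qquad h(s)=\frac{\overline W(s,\mathbf x,n)-\overline M(\mathbf x,n)}\lambda .$$

We have $\lambda\le1$ by the Lipschitz property. We have $\lambda>0$ because $M(\cdot,0)=u$ is not constant and the kernel has full support. Thus $\mathbf w\in\Delta^{m-1}$. Smoothing (5) and applying (7) to the derivatives gives

$$\overline{|W(s,\cdot,\cdot)-M|}(\mathbf x,n)\le\lambda\sum_{k\ge1}2^{-k}\,4Dk\,e^{2\kappa Dk}\le9D\lambda.\tag{8}$$

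In particular, $\|h\|\le9D$.

Let $\mathbf y\in[0,1]^m$, and note that $e^{2\kappa}-1\le3\kappa$. We need two estimates.

- Apply (7) to the positive and negative parts of $W(s',\cdot,\cdot)-M$. By (8), the function $\overline W(s',\cdot,\cdot)-\overline M$ changes by at most $27\kappa D\lambda$ between $(\mathbf x,n)$ and $(\mathbf x+\mathbf y,n-1)$.
- Apply (7) to the derivatives of $\overline M$. Then $\overline M(\mathbf x+\mathbf y,n-1)-\overline M(\mathbf x,n-1)$ is within $3\kappa\lambda$ of $\lambda\mathbf w^\top\mathbf y$.

For every action, define the slack

$$\ell_{\mathbf x,n}(s,a)=\overline W(s,\mathbf x,n)-P_{sa}\overline W(\cdot,\mathbf x+\mathbf r(s,a),n-1).$$

The two estimates give

$$\ell_{\mathbf x,n}(s,a)=\lambda\big[g+h(s)-P_{sa}h-\mathbf w^\top\mathbf r(s,a)-b(s,a)\big],\tag{9}$$

where $\|b\|\le30\kappa D$ and $\lambda g=\overline M(\mathbf x,n)-\overline M(\mathbf x,n-1)\le1$.

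For a portfolio action, (3) shows that the slack is the smoothing of a non-negative function. It is therefore non-negative and obeys (7).

**Step 3: the correction.** Keep $(\mathbf x,n)$ fixed, and treat the slack as a cost in the original MDP. Let $\Psi_{\mathbf x,n}$ be the least $\beta$-discounted cost, with all actions allowed:

$$\Psi_{\mathbf x,n}(s)=\min_{a\in\mathcal A(s)}\{\ell_{\mathbf x,n}(s,a)+\beta P_{sa}\Psi_{\mathbf x,n}\}.\tag{10}$$

By (9), the function $v=h-\Psi_{\mathbf x,n}/\lambda$ satisfies

$$g+v(s)=\max_a\{\rho(s,a)+\beta P_{sa}v\},\qquad\rho=\mathbf w^\top\mathbf r+b+(1-\beta)Ph,$$

and the maximisers here are the minimisers in (10). We have $\|\rho-\mathbf w^\top\mathbf r\|\le48\kappa D\le\delta/4$ and $1-\beta\le\delta/(6D)$. By Lemma 6(b), the minimisers in (10) are portfolio actions.

It follows that $\Psi_{\mathbf x,n}(s)$ is the least discounted cost among the deterministic stationary policies that take portfolio actions. Each such cost is a non-negative combination of portfolio slacks, with coefficients independent of $(\mathbf x,n)$. Non-negative combinations and minima preserve (7). Hence

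$$\Psi_{\mathbf x+\mathbf y,n-1}\ge\beta\,\Psi_{\mathbf x,n}\ge0\qquad\text{for all }\mathbf y\in[0,1]^m.\tag{11}$$

Summing (9) with discount $\beta$ along any policy also gives

$$\Psi_{\mathbf x,n}\le\frac{1+30\kappa D}{1-\beta}+18D\le\frac2\kappa.\tag{12}$$

**Step 4: comparison.** Put $U(s,\mathbf x,n)=\overline W(s,\mathbf x,n)-\Psi_{\mathbf x,n}(s)$. For every action $a\in\mathcal A(s)$, (11) and (10) give

$$U(s,\mathbf x,n)-P_{sa}U(\cdot,\mathbf x+\mathbf r(s,a),n-1)\ge\ell_{\mathbf x,n}(s,a)-\Psi_{\mathbf x,n}(s)+\beta P_{sa}\Psi_{\mathbf x,n}\ge0 .$$

Thus $U(s_t,\mathbf G_t,T-t)$ is a supermartingale under every policy $\pi$. By (6), (11) and (12),

$$\mathbb E\,u(\mathbf G^\pi_T)-\frac{m+3}\kappa\le\mathbb E\,U(s_T,\mathbf G^\pi_T,0)\le\mathbb E\,U(s_0,\mathbf 0,T)\le\mathbb E\,W(s_0,\mathbf 0,T)+\frac{m+1}\kappa .$$

The gap is therefore at most $(2m+4)/\kappa=400(m+2)D/\delta$. ∎

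### A.8 Proof of Proposition 14

All objectives receive the same reward. The initial state $o$ has two actions:

- *Safe* pays $1/2+3\delta$ and stays at $o$.
- *Risky* pays $1/2$ and enters one of two corridors, each with probability $1/2$.

Each corridor lasts $D$ steps and leads back to $o$. One pays $1$ per step and the other pays $0$.

Take $\mathcal S_0=\{o\}$, and let $\Pi$ contain only the safe policy. Every policy reaches $o$ within $D$ steps. Each step of a risky cycle has mean reward $1/2$, so $\Pi$ is complete at every discount.

To check the margin, take a solution $(g,h)$ as in Definition 5. The safe action gives $g\ge1/2+2\delta$. If the risky action attained the maximum, summing (1) around its cycle would give $g\le1/2+\delta$. So the safe action attains it.

Let $u(\mathbf x)=(x_1-T(1/2+3\delta))_+$. Switching earns $0$. Now consider playing risky $k^2$ times and then safe, where $k=\lfloor1/(84\delta)\rfloor$ and $T\ge(D+1)k^2$. The return exceeds the safe return by

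$$\frac D2\Sigma-3\delta(D+1)k^2,$$

where $\Sigma$ is a sum of $k^2$ independent uniform signs.

Any weighted sum $\Sigma$ of independent uniform signs has $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$. By Hölder's inequality and symmetry,

$$\mathbb E\big[(\Sigma/2)_+\big]=\tfrac14\,\mathbb E|\Sigma|\ge\tfrac14\sqrt{\mathbb E\Sigma^2/3}\ge\tfrac17\sqrt{\mathbb E\Sigma^2}.\tag{13}$$

The expected utility is thus at least $D(k/7-6\delta k^2)\ge Dk/14\ge D/(2400\,\delta)$. ∎

### A.9 Proof of Proposition 15

**Lower bound.** Take the example of Appendix A.8 with $D=1$ and $\delta=0$. The safe policy still forms a complete portfolio. Let $u(\mathbf x)=(x_1-H/2)_+$, so that switching earns $0$. Always playing risky returns $H/2+\frac12\sum_{k\ge0}\gamma^{2k+1}\varepsilon_k$, where the $\varepsilon_k$ are independent uniform signs. By (13), it earns at least $\gamma/(7\sqrt{1-\gamma^4})\ge\gamma\sqrt H/14$.

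**Upper bound.** Implicit constants depend only on the MO-MDP, and we may assume that $H$ is large. Let $\mathcal V$ be the finite set of mean reward vectors of recurrent classes of deterministic stationary policies. Put

$$g(\mathbf w)=\max_{\mathbf v\in\mathcal V}\mathbf w^\top\mathbf v,\qquad Q=\operatorname{conv}(\mathcal V)-\mathbb R_+^m .$$

The polyhedron $Q$ is defined by the inequalities $\mathbf w^\top\mathbf x\le g(\mathbf w)$, for $\mathbf w$ in a finite set $\mathcal W\subseteq\Delta^{m-1}$. Each of its points is dominated by a convex combination of its vertices $\mathbf v_1,\dots,\mathbf v_p$.

The discounted value of a deterministic stationary policy is $H$ times its long-run average reward, up to $O(1)$ [Puterman, 1994, Section 8.2]. Together with Lemma 6(a), this shows that the optimal value for $\mathbf w$ is $V_{\mathbf w}(s)=Hg(\mathbf w)+O(1)$ at every state.

Under any policy $\pi$, the Bellman inequality gives

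$$\mathbf w^\top\mathbf G^\pi_{\gamma,\infty}\le V_{\mathbf w}(s_0)+\sum_{t\ge0}\gamma^{t+1}\big(V_{\mathbf w}(s_{t+1})-P_{s_ta_t}V_{\mathbf w}\big).$$

The last sum is a sum of martingale differences, with $L^2$ norm at most $2D\sqrt H$. Taking the maximum over $\mathbf w\in\mathcal W$, we obtain $\mathbf G^\pi_{\gamma,\infty}-Z\mathbf 1\in HQ$ for some $Z\ge0$ with $\mathbb EZ=O(\sqrt H)$.

Each vertex $\mathbf v_i$ is the unique maximiser over $Q$ for some weight vector $\mathbf w$. Let $\pi_i\in\Pi$ be optimal for this $\mathbf w$. A recurrent class of $\pi_i$ with mean $\mathbf v$ satisfies $H\mathbf w^\top\mathbf v=Hg(\mathbf w)+O(1)$, which forces $\mathbf v=\mathbf v_i$ for large $H$.

The Poisson equation $\mathbf r-\mathbf v_i=\mathbf b-P\mathbf b$ of $\pi_i$ therefore has a solution. Over any time interval $I$, the policy $\pi_i$ then collects $\mathbf v_i\sum_{t\in I}\gamma^t$, up to a bounded telescoping term and a martingale of $L^2$ norm $O(\sqrt H)$.

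The switching policy privately samples $(\mathbf G^\pi_{\gamma,\infty},Z)$. It chooses convex weights $\lambda_i$ with $H\sum_i\lambda_i\mathbf v_i\ge\mathbf G^\pi_{\gamma,\infty}-Z\mathbf 1$. It then runs $\pi_1,\dots,\pi_p$ on consecutive intervals whose discounted lengths are within $1$ of $\lambda_iH$. Its largest coordinate shortfall has mean $O(\sqrt H)$, which proves the bound. ∎

### A.10 Proof of Proposition 16

The initial state has three actions with zero reward. They lead to absorbing states that pay $(1,0)$, $(0,1)$ and $(0.4,0.4)$ per step. Allow each reward coordinate to move by at most $0.01$ within $[0,1]$.

For every $\mathbf w$, one of the first two actions has value at least $0.49\gamma H$, while the third has value at most $0.01+0.41\gamma H$. Since $\gamma H\ge1$, the first two policies form a complete portfolio. Under the utility $\min(x_1,x_2)$, switching earns at most $0.01H$, and the third action earns at least $0.39\gamma H$. The gap is at least $H/10$. ∎

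**Remark.** *In the unperturbed example, delete the third action and its absorbing state. Add zero-reward moves in both directions between the two remaining absorbing states, so that Assumption 3 holds. The two policies that never use these moves include an optimal policy from the initial state for every $\mathbf w$. Yet switching between them earns $0$ under $\min(x_1,x_2)$, while one well-timed move earns $H/2-O(1)$. Optimality from the initial state alone is therefore not enough for Theorem 12.*
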